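# A SHORT PROOF THAT THE BETTER KNOWN ARM IS NOT SAMPLED IN A TWO-STAGE BANDIT

Claude

*Autonomous unpublished manuscript*

Key Words: Bernoulli bandit; Two-stage design; Posterior mean; Prior variance

## ABSTRACT

In a two-stage trial of two Bernoulli treatments with equal prior means, Yue (1999) proved that a treatment which is known well enough receives no first-stage patients. We prove this theorem in a few lines by comparing an optimal strategy with just two others. The proof needs no beta-binomial probabilities, treats all first-stage allocations at once, and gives an explicit threshold that is linear in the number of patients. The same two comparisons also handle arbitrary priors and a geometric trial length.

## 1. INTRODUCTION

A physician must give one of two treatments, or *arms*, to each of $N$ patients, and wants as many successes as possible. In a *two-stage bandit*, a predetermined number of patients is first assigned to each arm. The arm that then looks better is given to everyone else. Each first-stage patient supplies information but cannot benefit from it, so an arm about which little can be learned should not be worth sampling.

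Canner (1970) studied such designs with equal allocation. Berry and Pearson (1985), Witmer (1986), and Clayton and Witmer (1988) studied versions in which one arm is known exactly. Yue (1999) let both arms be unknown, with beta priors of equal mean. The main result of that paper, its Theorem 3.1, says that the optimal first stage omits an arm whose prior is sufficiently concentrated.

Yue's proof is the only earlier one we know. It removes all first-stage observations on the better known arm and expands the change in utility in beta-binomial sums. One part is then bounded below by a ratio of gamma functions and the other is bounded above. Strategies that sample only the better known arm need a different comparison, which is left to the reader.

We keep Yue's underlying observation that the posterior mean of a well known arm hardly moves. However, we remove only one observation, and we obtain the lower bound from optimality itself. This eliminates the sums, the gamma-function estimate and the separate case. Measuring the value of a single observation is a familiar device; see Frazier, Powell and Dayanik (2008) and, for Bernoulli arms, Edwards, Fearnhead and Glazebrook (2016).

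The complete proof consists of Section 2 and Theorem 3.1. The later results are supplements and are not used in it.

## 2. ASSUMPTIONS

The success probabilities of the arms are independent, with

$$\theta_1\sim Beta(\alpha,\beta),\qquad \theta_2\sim Beta(c\alpha,c\beta),\qquad \alpha,\beta>0,\quad c\ge 1.$$

Responses are independent given $(\theta_1,\theta_2)$. Put $m=\alpha+\beta$, and let $\mu=\alpha/m$ be the common prior mean.

The strategy $(k,l)$, where $k,l\ge0$ and $k+l\le N$, assigns $k$ first-stage patients to arm 1 and $l$ to arm 2. If they yield $s_1$ and $s_2$ successes, the posterior means are

$$M_1(k)=\frac{\alpha+s_1}{m+k},\qquad M_2(l)=\frac{c\alpha+s_2}{cm+l}.$$

The remaining patients receive the arm with the larger posterior mean. The utility, or expected number of successes, is therefore

$$U(k,l)=N\mu+(N-k-l)\,G(k,l),\qquad G(k,l)=E\max\{M_1(k),M_2(l)\}-\mu. \tag{1}$$

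Here $G$ is the expected gain of one second-stage patient. In particular,

$$v:=G(1,0)=\mu\left(\frac{\alpha+1}{m+1}-\mu\right)=\frac{\mu(1-\mu)}{m+1}$$

is positive and does not depend on $c$.

As in Yue (1999), $(K_1^*,K_2^*)$ denotes the strategy maximizing $U$, with ties resolved by the smallest $k+l$ and then the smallest $l$. If $N=1$, all strategies tie and $K_2^*=0$. We therefore assume $N\ge2$.

## 3. KNOWN TRIAL LENGTH

Under an optimal strategy that samples arm 2, the gain $G$ cannot be small, or a single observation on arm 1 would do better. It cannot be large either, or it would pay to move an arm 2 patient into the second stage. For large $c$ these two requirements conflict.

**Theorem 3.1** *For any $\alpha$, $\beta$ and $N\ge2$, if $c>N/(mv)$, then no optimal strategy uses arm 2 in the first stage. In particular, $K_2^*=0$.*

**Proof:** Suppose that $(k,l)$ is optimal and $l\ge1$. Write $G=G(k,l)$ and $n=N-k-l\le N-1$. The last response $X\in\{0,1\}$ on arm 2 changes its posterior mean by $(X-M_2(l-1))/(cm+l)\le 1/(cm)$, so $G(k,l-1)\ge G-1/(cm)$. Since $(k,l)$ is at least as good as both $(1,0)$ and $(k,l-1)$, formula (1) gives

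$$nG\ge (N-1)\,v\qquad\text{and}\qquad nG\ge (n+1)\left(G-\frac1{cm}\right).$$

The first inequality implies $G\ge v$, and the second implies $G\le N/(cm)$. Hence $c\le N/(mv)$. □

Yue's Theorem 3.11 is a companion result, valid for every $c\ge1$. It shows that if only one arm may be sampled, arm 1 is the better choice. It belongs to a family of known comparisons of prior weights. Gittins and Wang (1992) treated allocation indices, Yu (2011) treated sequential bandits by a convexity induction, and Bayraktar and Wang (2026) proved a convex ordering of posterior means for exponential families.

For completeness, we replace the three lemmas in Yue's proof of this companion result by one coupling. It uses the urn scheme of Blackwell and MacQueen (1973). The fact that the urn's partitions can be nested as the weight varies is also known; see Gnedin and Pitman (2007).

**Theorem 3.2** *For $c\ge1$, $K\ge0$ and every convex function $f$ on $[0,1]$,*

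$$Ef(M_2(K))\le Ef(M_1(K)).$$

**Proof:** Only marginal distributions matter, so we may construct the two samples jointly. For $t=2,\dots,K$, independently draw $R_t$ uniformly from $(0,1)$ and $J_t$ uniformly from $\{1,\dots,t-1\}$. For a weight $a>0$, link patient $t$ to patient $J_t$ if $R_t>a/(a+t-1)$. Call the connected components *$a$-families*.

Give all members of each family a common Bernoulli$(\mu)$ response, independently across families. After $s$ earlier successes, patient $t$ then succeeds with probability $(a\mu+s)/(a+t-1)$. Thus $a=m$ produces a sample from arm 1, and $a=cm$ produces a sample from arm 2. Every link for $cm$ is a link for $m$, so each $m$-family is a union of $cm$-families.

Generate the arm 2 responses in this way. Then pick one member of each $m$-family uniformly at random, and use that member's arm 2 response as the arm 1 response of the whole family. The picked members lie in distinct $cm$-families, so the arm 1 sample has the correct distribution.

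An $m$-family of size $b$ with $j$ successes on arm 2 has, on average over the pick, $b(j/b)=j$ successes on arm 1. Hence $E(s_1\mid s_2)=s_2$, which is equivalent to

$$M_2(K)=\rho\,E\big(M_1(K)\mid s_2\big)+(1-\rho)\,EM_1(K),\qquad \rho=\frac{m+K}{cm+K}\in(0,1].$$

Apply $f$, use Jensen's inequality, and take expectations. □

When the alternative arm has a known success probability $d$, sampling arm $i$ exactly $K$ times has utility $K\mu+(N-K)E\max\{M_i(K),d\}$. Taking $f(x)=\max\{x,d\}$ therefore gives Yue's Theorem 3.11. The case $d=\mu$ gives $U(K,0)\ge U(0,K)$.

## 4. UNKNOWN TRIAL LENGTH

The two comparisons in Theorem 3.1 require neither beta priors nor a fixed $N$. Let $\theta_1,\theta_2$ now have arbitrary independent priors on $[0,1]$, with means $\mu_1,\mu_2$ and variances $v_1,v_2$. Let $N$ be independent of the arms and their responses, with $P(N\ge2)>0$. Put

$$w_t=P(N\ge t),\qquad r_K=\sum_{t>K}w_t,$$

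and suppose that, for some finite $L$,

$$r_{K-1}\le L\,w_K\qquad\text{for all }K\ge1. \tag{2}$$

For a fixed $N$, or a geometric $N$ on $\{1,2,\dots\}$, this holds with $L=E(N)$.

A strategy is now a list $\tau=(\tau_1,\dots,\tau_K)$ of first-stage arms, where $K\ge0$ and $w_K>0$. Set $\delta=\mu_1-\mu_2$ and $G(k,l)=E\max\{M_1(k),M_2(l)\}-\mu_2$, where $M_1,M_2$ are again the posterior means. If $\tau$ contains $k$ ones and $l$ twos, then

$$U(\tau)=\mu_2E(N)+\delta\sum_{t:\,\tau_t=1}w_t+r_K\,G(k,l). \tag{3}$$

An optimal strategy exists, because a list of length $K$ improves on the empty list by at most $r_K$, and $r_K\to0$.

**Theorem 4.1** *If $\mu_1\ge\mu_2$ and $v_1>Lv_2$, then no optimal strategy uses arm 2 in the first stage.*

**Proof:** Suppose an arm currently has posterior mean $M$ and variance $V$, and has posterior mean $M'$ after one more response $X$. Conditionally on the past,

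$$E[X(M'-M)]=E[\theta(\theta-M)]=V,\qquad E[(1-X)(M'-M)]=-V.$$

So a success cannot lower the mean, a failure cannot raise it, and $E(M'-M)^+=V$. The expected posterior variance is at most the prior variance. Hence

$$G(1,0)\ge E(M_1(1)-\mu_1)^+=v_1,\qquad G(k,l-1)\ge G(k,l)-v_2. \tag{4}$$

Let $\tau$ be optimal with $l\ge1$, and write $G=G(k,l)$. Since $\delta\ge0$ and $w_t$ is non-increasing, moving the twos to the end of the list does not decrease (3). We may thus assume $\tau_K=2$.

Since $G\ge\delta\ge0$, we have $U(\tau)\le\mu_2E(N)+w_1\delta+r_1G$. Comparison with the list $(1)$ gives $G\ge G(1,0)\ge v_1$.

Comparison with $(\tau_1,\dots,\tau_{K-1})$ gives $r_KG\ge r_{K-1}(G-v_2)$ by (4), that is, $w_KG\le r_{K-1}v_2$. By (2), we obtain $v_1\le G\le Lv_2$, a contradiction. □

This contains Yue's Theorem 4.1, and Yue's Corollary 3.2 when $\mu_1\ge\mu_2$. In both cases it suffices that the ratio of prior variances exceed $E(N)$.

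## 5. DISCUSSIONS

For $\alpha=\beta=1$, Theorem 3.1 applies when $c>6N$, and Theorem 4.1 improves this to $c>(3N-1)/2$. By comparison, the two estimates in Yue's proof require $c$ of order $N^3$ when $k$ is near $N/2$ and $l=1$. We do not claim that our thresholds are sharp. Yue's computations for $N=20$ give $K_2^*=0$ already for $c\ge2$.

The condition $\mu_1\ge\mu_2$ in Theorem 4.1 cannot simply be dropped. Let $\theta_1$ be uniform and $\theta_2\sim Beta(1/2,\varepsilon)$. As $\varepsilon\to0$, we have $\mu_2\to1$ and $v_1/v_2\to\infty$. A nonempty first stage using only arm 1 has utility at most $E(N)-w_1/2$. For small $\varepsilon$ this is below $\mu_2E(N)$, the utility of the empty first stage. One observation on arm 2 does strictly better than the empty first stage, since a failure brings its posterior mean below $1/3$ and makes switching profitable. Every optimal strategy then samples arm 2. Thus Yue's Corollaries 3.2 and 4.3, which assume only a large variance ratio, need some further restriction on the priors.
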